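# The Exact Order of Practical Stability for Constant-Gain Iterations with Hölder Search Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $y^+=y-\alpha s(y)$ on $\mathbb R^n$, where $s$ is locally Hölder continuous with exponent $\beta$ and satisfies a restricted secant inequality with respect to a compact, convex set $\mathcal A$. Such a set is known to be semiglobally, practically, asymptotically stable, with an attracting neighborhood of radius $O(\sqrt\alpha)$. We determine how far the exponent $1/2$ can be improved. In every dimension $n\ge3$, the worst-case exponent is $\frac12+\frac{\beta}{2(1-\beta^2)}$ for $\beta<(\sqrt5-1)/2$, and $1$ otherwise. For each $\beta$, one fixed system gives the lower bound at all small gains, and our upper bound matches it up to an arbitrarily small loss in the exponent. In the plane the exponent is $\frac1{2(1-\beta)}$ for $\beta<1/2$ and $1$ otherwise, with no loss.

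## I. Introduction

We determine the worst-case size, as a power of the gain, of the neighborhood in which a constant-gain iteration settles around a convex target set. Our main contributions are a three-dimensional example and a proof that no example, in any fixed dimension, has a smaller exponent.

Kvaternik [1] gives Lyapunov conditions for the *semiglobal, practical, asymptotic stability* (SPAS) of a compact set $\mathcal A$, and stresses that $\mathcal A$ need not consist of fixed points. The first application, Example III.1 in [1], concerns a locally Lipschitz search direction $s$ that points away from $\mathcal A$ but does not vanish on it. The analysis there certifies accuracy $\rho$ with gains of order $\rho^2$. It rests on Lemma 4.1 in [2], which assumes that $\mathcal A$ is convex and also applies to directions that are merely locally bounded. The hypothesis on $s$ is a form of Polyak's strong pseudogradient condition [3]. For gradients it is known as the restricted secant inequality [4].

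In numerical analysis, the same iteration is Euler's method for $\dot y=-s(y)$. The persistence of attracting sets under discretization is proved in [5], and quantified through attraction rates in [6]. Euler approximations under one-sided conditions are studied in [7], and their Lyapunov stability in [8]. For a $\beta$-Hölder direction, the usual local error argument gives a radius $O(\alpha^\beta)$. Together with [1], this yields the exponent $\max\{1/2,\beta\}$. We know of no better bound in the literature for this class.

That exponent is not sharp for any $\beta\in(0,1)$. An iterate drifts away from $\mathcal A$ when it moves along a curved part of the boundary, and convexity limits how often this can happen. In three dimensions an iterate can travel along a ridge while crossing it repeatedly. This is possible precisely because $s$ need not vanish on $\mathcal A$. We show that this mechanism determines the exponent, and that it destroys first-order accuracy when $\beta+\beta^2<1$. For example, at $\beta=1/2$ the earlier arguments give the exponent $1/2$, whereas the true exponent is $1$ in the plane and $5/6$ in all higher dimensions.

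Our upper bound borrows three ideas. Claim IV.6 uses a maximum argument familiar from the theory of approximately midconvex functions [9]. Claim IV.7 is in the spirit of the length bound for steepest descent curves in [10]. Its proof uses the determinant exchange argument for barycentric spanners [11]. We prove both claims in full.

We state the result in §II, describe the extremal examples in §III, give the proof in §IV, and conclude in §V.

*Notation and Preliminaries.* Norms are Euclidean. For a nonempty, compact, convex set $\mathcal A$, we write $\mathbf Py$ for the projection of $y$ onto $\mathcal A$, and
$$d(y)=\|y-\mathbf Py\|,\qquad \bar B_\sigma(\mathcal A)=\{d\le\sigma\},\qquad \nu(y)=\frac{y-\mathbf Py}{d(y)}\quad(y\notin\mathcal A).$$
The function $d$ is convex and 1-Lipschitz, with gradient $\nu$ off $\mathcal A$. The maps $\mathbf P$ and $I-\mathbf P$ are nonexpansive. In the plane, $y^\perp$ is $y$ rotated counterclockwise by a right angle. We write $x_+=\max\{x,0\}$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, never depend on the gain or the trajectory. The symbol $o(\cdot)$ refers to $\alpha\to0$, with the same uniformity.

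## II. The Practical Stability Radius

The system under study is
$$y_{k+1}=y_k-\alpha s(y_k),\qquad y_k\in\mathbb R^n,\quad\alpha>0. \tag{1}$$

**Definition II.1.** Let $0<\beta\le1$. A pair $(\mathcal A,s)$ is *$\beta$-admissible* if $\mathcal A\subset\mathbb R^n$ is nonempty, compact and convex, $s:\mathbb R^n\to\mathbb R^n$ is $\beta$-Hölder on bounded sets, and for some $\tau>0$,
$$\langle y-\mathbf Py,\,s(y)\rangle\ge\tau\,d(y)^2,\qquad\forall y\in\mathbb R^n. \tag{2}$$

**Definition II.2.** For $\sigma>0$, the *practical stability radius* $R_\sigma(\alpha)$ is the infimum of the numbers $\rho$ with the following property: there is a $k_0$ such that every trajectory of (1) with $y_0\in\bar B_\sigma(\mathcal A)$ satisfies $d(y_k)\le\rho$ for all $k\ge k_0$.

For small gains, this is the smallest radius that is uniformly attractive in the sense of [1]. Put $\beta_*=(\sqrt5-1)/2$ and
$$\gamma(\beta)=\begin{cases}\dfrac12+\dfrac{\beta}{2(1-\beta^2)},&\beta<\beta_*,\\[2mm]1,&\beta\ge\beta_*,\end{cases}\qquad\quad \gamma_2(\beta)=\begin{cases}\dfrac1{2(1-\beta)},&\beta<\frac12,\\[2mm]1,&\beta\ge\frac12.\end{cases}$$
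Both functions are continuous.

**Theorem II.1.** Let $0<\beta\le1$ and $\sigma>0$.

- **(a)** For every $n$, every $\beta$-admissible pair in $\mathbb R^n$ and every $\varepsilon>0$, we have $R_\sigma(\alpha)=O(\alpha^{\gamma(\beta)-\varepsilon})$ as $\alpha\to0$.
- **(b)** For every $n\ge3$, there are a $\beta$-admissible pair in $\mathbb R^n$ and a $c>0$ such that $R_\sigma(\alpha)\ge c\,\alpha^{\gamma(\beta)}$ for all sufficiently small $\alpha$.
- **(c)** Every $\beta$-admissible pair in $\mathbb R^2$ satisfies $R_\sigma(\alpha)=O(\alpha^{\gamma_2(\beta)})$ as $\alpha\to0$, and some pair satisfies $R_\sigma(\alpha)\asymp\alpha^{\gamma_2(\beta)}$. $\square$

We prove the theorem in §IV.

*Remark II.1 (One-step bounds).* Let $M$ bound $\|s\|$ on $\bar B_{\max\{\sigma,1\}}(\mathcal A)$. On that set, expanding $\|y_{k+1}-\mathbf Py_k\|^2$ gives the estimate underlying [1], [2]:
$$d(y_{k+1})^2\le(1-2\alpha\tau)\,d(y_k)^2+\alpha^2M^2. \tag{3}$$
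For small $\alpha$, the set $\bar B_\rho(\mathcal A)$ is therefore forward invariant whenever $M\sqrt{\alpha/(2\tau)}\le\rho\le\sigma$, and $R_\sigma(\alpha)\le M\sqrt{\alpha/(2\tau)}$.

Applying convexity and (2) at $y_{k+1}$ instead gives $(1+\alpha\tau)d(y_{k+1})\le d(y_k)+C\alpha^{1+\beta}$, so $R_\sigma(\alpha)=O(\alpha^\beta)$. In particular, $\varepsilon$ can be dropped from (a) when $\beta=1$. $\diamondsuit$

*Remark II.2 (Constraints).* In [1], each step is followed by projection onto a closed, convex set $\Xi\supset\mathcal A$. This does not increase $d$, so (3) still holds. If $\mathcal A$ lies in the interior of $\Xi$, then for small gains the projection is inactive after a uniformly bounded number of steps, and our upper bounds apply unchanged. We do not treat constraints that are active on $\mathcal A$. $\diamondsuit$

## III. Examples

In each example, (2) holds with equality and $\tau=1$. Each extends to higher dimensions by taking the set $\mathcal A\times\{0\}$ and the direction $(y,y')\mapsto(s(y),y')$.

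**Example III.1 (A disc).** Let $\mathcal A$ be the closed unit disc and $s(y)=y-\mathbf Py-y^\perp$. This direction is Lipschitz. If $\|y_k\|=r>1$, then
$$\|y_{k+1}\|^2=(r-\alpha(r-1))^2+\alpha^2r^2.$$
The circle with $(r-1)/r=(1-\sqrt{1-\alpha^2})/\alpha$ is thus invariant. Hence $R_\sigma(\alpha)\ge\alpha/2$ for small $\alpha$. This proves (b) for $\beta\ge\beta_*$, and the lower bound in (c) for $\beta\ge1/2$. $\diamondsuit$

**Example III.2 (A point).** Let $\beta<1/2$, $\mathcal A=\{0\}\subset\mathbb R^2$, and $s(y)=y-\|y\|^{\beta-1}y^\perp$, with $s(0)=0$. Then
$$\|y_{k+1}\|^2=(1-\alpha)^2\|y_k\|^2+\alpha^2\|y_k\|^{2\beta}.$$
The circle of radius $(\alpha/(2-\alpha))^{1/(2-2\beta)}$ is invariant, which gives the remaining lower bound in (c). $\diamondsuit$

**Example III.3 (A body with ridges).** Here we only explain the scaling. The construction and its proof are in §IV-B.

Consider a ridge of width $w$ on a convex body, across which the normal turns by an angle $\vartheta$. Its curvature is $\kappa=\vartheta/w$. Let the iterate move along the ridge at unit speed, while oscillating across it with wavelength $L$.

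Hölder continuity along the ridge allows a transverse speed $v=L^\beta$, so we take $w=vL$. Hölder continuity across the ridge allows $v\vartheta=w^\beta$, so we take $\vartheta=L^{\beta^2}$. While $d\lesssim1/\kappa$, each step adds about $\kappa\alpha^2v^2$ to $d$ and removes $\alpha d$. These effects balance at $d\asymp\alpha L^{\beta+\beta^2-1}$.

Short wavelengths are therefore harmful when $\beta+\beta^2<1$. Equating the balance distance with $1/\kappa$ gives $L^{1-\beta^2}\asymp\sqrt\alpha$ and $d\asymp\alpha^{\gamma(\beta)}$. $\diamondsuit$

## IV. Proof of Theorem II.1

### A. Preliminaries

Write $F=-s$, and along a trajectory write $F_k$, $d_k$, $\nu_k$ for the values at $y_k$. Off $\mathcal A$, condition (2) reads $\langle\nu,F\rangle\le-\tau d$. Since $I-\mathbf P$ is nonexpansive,
$$\|\nu(y)-\nu(y')\|\le\frac{2\|y-y'\|}{\max\{d(y),d(y')\}},\qquad y,y'\notin\mathcal A. \tag{4}$$

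For $0<\rho\le1/3$, a *$\rho$-segment* is a piece $y_0,\dots,y_K$ of a trajectory with $K\alpha\le1$ and $\rho\le d_k\le3\rho$ throughout. Constants will not depend on $\rho$. On a $\rho$-segment, define
$$D_k=d_{k+1}-d_k-\alpha\langle\nu_k,F_k\rangle,\qquad B_k=\langle\nu_{k+1}-\nu_k,\;y_{k+1}-y_k\rangle.$$
Then
$$0\le D_k\le B_k,\qquad d_{k+1}\le d_k-\alpha\tau\rho+D_k,\qquad B_k\ge\rho\|\nu_{k+1}-\nu_k\|^2. \tag{5}$$
The first two relations follow from convexity and (2). For the third, substitute $y_k=\mathbf Py_k+d_k\nu_k$ and use
$$\langle\nu_{k+1}-\nu_k,\mathbf Py_{k+1}-\mathbf Py_k\rangle\ge0,$$
$$\langle\nu_{k+1}-\nu_k,d_{k+1}\nu_{k+1}-d_k\nu_k\rangle=\tfrac12(d_k+d_{k+1})\|\nu_{k+1}-\nu_k\|^2.$$

Both upper bounds use the following reduction.

**Claim IV.1 (Reduction to segments).** Let $\alpha$ be small and $4M\alpha\le\rho_0\le1/3$. Suppose that for each $\rho\in[\rho_0,1/3]$, every $\rho$-segment satisfies $\sum_kD_k\le\rho\min\{1/2,\tau/4\}$. Then $R_\sigma(\alpha)\le2\rho_0$.

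*Proof.* Consider a run of consecutive iterates with $\rho\le d_k\le3\rho$. Cut it into pieces of $\lfloor1/\alpha\rfloor$ steps and a remainder. By (5), each full piece lowers $d$ by at least $\tau\rho/4$, and the remainder raises it by at most $\rho/2$. So the run has at most $C/\alpha$ steps, and along it $d$ never exceeds its initial value by more than $\rho/2$.

Now suppose that $d_k\le2\rho$ for all $k\ge k_0$. Within $C/\alpha$ further steps, $d_k<\rho$. Every later run starts below $\rho+M\alpha\le5\rho/4$, so $d_k\le7\rho/4$ from then on.

By (3), we may start this argument at $\rho=1/3$. Repeating it finitely often, with $\rho$ replaced by $\max\{\rho_0,7\rho/8\}$, proves the claim. $\diamondsuit$

### B. The Lower Bound

By Example III.1, it remains to prove (b) for $n=3$ and $\beta<\beta_*$. In this range,
$$\beta+\beta^2<1\qquad\text{and}\qquad\beta^2<2/5. \tag{6}$$
We use cylindrical coordinates $(r,\theta,z)$, with unit vectors $e_r,e_\theta,e_z$.

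**Construction IV.1 (The set).** For integers $j\ge j_0$, put
$$L_j=4^{-j},\quad v_j=L_j^\beta,\quad w_j=L_j^{1+\beta},\quad\vartheta_j=L_j^{\beta^2},\quad\kappa_j=\vartheta_j/w_j.$$
Note that $w_j^\beta=v_j\vartheta_j$. Let $g$ be the convex $C^1$ function with $g(0)=0$ and
$$g'(z)=\sum_{j\ge j_0}\kappa_j\int_{-\infty}^z\mathbf 1_{\{|x-L_j|\le6w_j\}}\,dx.$$
Take $j_0\ge1$ so large that $6w_j\le L_j/10$ for all $j\ge j_0$, and $g'\le1/2$. Define the compact, convex set
$$\mathcal A=\{\,|z|\le1,\ \ r+g(z)\le1\,\}.\qquad\diamondsuit$$

**Construction IV.2 (The search direction).** Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[3/4,5/4]$, and zero outside $[1/2,3/2]$. Put
$$b_j=\chi(r)\,\chi(z/L_j)\Big(v_j\cos(\theta/L_j)-\operatorname{sgn}(z-L_j)\,|z-L_j|^\beta\Big),\qquad b=\sum_jb_j.$$
These functions are well defined because $1/L_j$ is an integer, and the $b_j$ have disjoint supports.

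By symmetry, $\nu=\nu_re_r+\nu_ze_z$. Let $T=\nu_re_z-\nu_ze_r$, and define, off $\mathcal A$,
$$F(y)=re_\theta+b\,T-(y-\mathbf Py). \tag{7}$$
Then $\langle\nu,F\rangle=-d$. $\diamondsuit$

**Claim IV.2 (Regularity).** The field $F$ extends to $\mathbb R^3$ so that $(\mathcal A,-F)$ is $\beta$-admissible.

*Proof.* The first and last terms of (7) are Lipschitz on $\mathbb R^3$. By McShane's extension theorem [12], a real $\beta$-Hölder function on a subset of $\mathbb R^3$ has a $\beta$-Hölder extension to $\mathbb R^3$. It therefore suffices to show that $bT$ is $\beta$-Hölder off $\mathcal A$. Constants below are independent of $j$.

A function bounded by $A$ with Lipschitz constant $A/l$ has $\beta$-Hölder constant at most $2Al^{-\beta}$. Applying this to the cutoffs and the cosine shows that $b_j$ has Hölder constant at most $C$. Also $|b_j|\le2v_j$.

Let $U_j=\{y\notin\mathcal A:\ r\in[1/2,3/2],\ z/L_j\in[1/2,3/2]\}$. For $y\in U_j$, the point $\mathbf Py$ lies on the lateral surface, at a height $z^*\in(-1,1)$. Thus
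$$\nu_z/\nu_r=g'(z^*),\qquad z=z^*+d\,\nu_z,\qquad 0\le\nu_z\le g'(z)\le C\vartheta_j. \tag{8}$$

For $y,y'\in U_j$, we claim that $|\nu_z(y)-\nu_z(y')|\le C\kappa_j\|y-y'\|$. If both projections have height at least $0.4L_j$, this holds because $g'$ is $\kappa_j$-Lipschitz on $[0.4L_j,1.5L_j]$. Otherwise, (8) shows that one of the two points has $d\ge cL_j/\vartheta_j\ge c/\kappa_j$, and (4) applies. Consequently,
$$|\nu_z(y)-\nu_z(y')|\le C\vartheta_jw_j^{-\beta}\|y-y'\|^\beta=Cv_j^{-1}\|y-y'\|^\beta.$$
The same bound holds for $T$, so $b_jT$ has Hölder constant at most $C$ on $U_j$.

If $y\in U_j$ and $y'\notin U_j\cup\mathcal A$, then $b_j(y')=0$, and $\|b_j(y)T(y)\|=|b_j(y)-b_j(y')|\le C\|y-y'\|^\beta$. Finally, any two points meet the supports of at most two of the $b_j$. $\diamondsuit$

The system is now fixed. Given a small $\alpha$, choose $j$ with $L_j\asymp\alpha^{1/(2-2\beta^2)}$, and drop the index $j$ from $L_j,v_j,w_j,\vartheta_j,\kappa_j$. Direct substitution and (6) give
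$$\kappa^2v^2\asymp\frac1\alpha,\qquad\frac1\kappa\asymp\alpha^{\gamma(\beta)},\qquad\sqrt\alpha=o(v),\qquad\frac{\alpha^2}{L^2}=o(\vartheta),\qquad\alpha w^\beta=o(w). \tag{9}$$

**Claim IV.3 (Confinement to a ridge).** Let $\xi=z-L-w\sin\big((\theta-\alpha/2)/L\big)$. For small $\alpha$, the nonempty set
$$\mathcal R=\{\,0<d\le M\sqrt\alpha,\ \ |\xi|\le3w\,\}$$
is forward invariant.

*Proof.* Denote the next iterate by a superscript $+$. The upper bound on $d$ is preserved by (3). Convexity gives $d^+\ge(1-\alpha)d>0$.

On $\mathcal R$ we have $|z-L|\le4w$, and both cutoffs equal $1$. By (7)–(9),
$$z^+-z=\alpha(b\nu_r-d\nu_z)=\alpha b+O(\alpha v\vartheta^2+\alpha^{3/2}\vartheta)=\alpha b+o(\alpha w^\beta).$$
Also $\theta^+=\theta+\alpha+O(\alpha^2)$. The increment of $w\sin((\theta-\alpha/2)/L)$ is therefore
$$2w\cos\frac\theta L\,\sin\frac{\alpha}{2L}+O(\alpha^2v)=\alpha v\cos\frac\theta L+o(\alpha w^\beta).$$
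Subtracting,
$$\xi^+=\xi-\alpha\operatorname{sgn}(z-L)\,|z-L|^\beta+o(\alpha w^\beta).$$
In particular $|\xi^+-\xi|=o(w)$, which settles the case $|\xi|\le2w$. If $2w\le|\xi|\le3w$, then $z-L$ has the sign of $\xi$ and $|z-L|\ge w$, so $|\xi|$ decreases. $\diamondsuit$

**Claim IV.4 (Repulsion).** There is a $c_0>0$ such that, for small $\alpha$, every trajectory in $\mathcal R$ has $\limsup_kd_k\ge c_0/\kappa$.

*Proof.* Let $y\in\mathcal R$ satisfy $d\le c_0/\kappa$, where $c_0\le1$ is small. By (8), $|z^*-L|\le5w$. Put
$$\tilde d=(1-\alpha)d,\qquad\hat y=\mathbf Py+\tilde d\,\nu+\alpha bT,$$
so that $y^+=\hat y+\alpha re_\theta$. The function $d$ is convex and symmetric about the meridian plane through $y$. Hence $d(y^+)\ge d(\hat y)$.

The boundary point $\mathbf P\hat y$ lies in that plane. Since $\mathbf P(\mathbf Py+\tilde d\nu)=\mathbf Py$, it is within $\alpha|b|=o(w)$ of $\mathbf Py$. Both projections thus lie on the arc where $g''=\kappa$.

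Write $\mathbf P\hat y-\mathbf Py=pT-h\nu$, and let $\Delta$ be the difference of their heights. Then $h=\nu_r\kappa\Delta^2/2$ and $p^2\le5\Delta^2/4$. As $\nu_r\ge2/\sqrt5$, we get $h\ge\kappa p^2/4$. Using $\kappa\tilde d\le1$,
$$d(\hat y)^2=(\tilde d+h)^2+(\alpha b-p)^2\ge\tilde d^2+\tfrac12\kappa\tilde d\,\big(p^2+(\alpha b-p)^2\big)\ge\tilde d^2+\tfrac14\kappa\tilde d\,\alpha^2b^2.$$
Since $\tilde d\le c_0/\kappa$, it follows that
$$d(y^+)^2\ge(1-\alpha)^2\Big(1+\frac{\kappa^2\alpha^2b^2}{4c_0}\Big)d(y)^2. \tag{10}$$

Suppose that $d_k\le c_0/\kappa$ for all large $k$. The phase $\theta/L$ advances by $(1+o(1))\alpha/L=o(1)$ per step. In the long run, at least half of the steps therefore have $|\cos(\theta/L)|\ge1/2$, and hence $|b|\ge v/3$.

On those steps, (9) shows that the middle factor in (10) is at least $1+c\alpha/c_0$, with $c$ independent of $c_0$. For sufficiently small $c_0$, (10) then forces $d_k\to\infty$, a contradiction. $\diamondsuit$

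Since $1/\kappa\asymp\alpha^{\gamma(\beta)}$ and $\mathcal R\subset\bar B_\sigma(\mathcal A)$ for small $\alpha$, part (b) follows.

### C. The Upper Bound in Any Dimension

A $\beta$-admissible pair is admissible for every smaller exponent. By continuity of $\gamma$, we may assume $\beta<\beta_*$. Put
$$\gamma=\gamma(\beta),\quad\mu=\beta+\beta^2<1,\quad\ell=\big\lceil\alpha^{1/(2-2\beta^2)-1}\big\rceil,\quad L=\alpha\ell,\quad w=L^{1+\beta}.$$
By (6) and the identity $(2+\beta)(1-\beta)=2-\mu$,
$$\ell\ge\alpha^{-1/6},\quad w^{1-\beta}\asymp\sqrt\alpha,\quad\alpha^{1+\beta/2}\le w,\quad\frac{L^\mu}{\ell}\asymp\alpha^\gamma,\quad\alpha L^{2\beta}\asymp\alpha^{2\gamma}. \tag{11}$$

Fix a $\rho$-segment. Along it,
$$\|F_k-F_{k'}\|\le C(\alpha|k-k'|)^\beta. \tag{12}$$
Our aim is to bound $\mathcal B=\sum_kB_k$. We first use (2) at points near the trajectory.

**Claim IV.5 (Transport of a displacement).** Let $0\le b\le k\le K$ and $\|q\|\le M$. Put $k_*=\lceil\alpha^{-1/2}\rceil$. Then
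$$d(y_k+q')\le d(y_b+q)+C\alpha(k-b)(\|q\|+w)^\beta$$
holds in each of the following cases:

- (i) $k-b\le2k_*$ and $q'=q+\alpha(F_k-F_b)$;
- (ii) $k-b\ge k_*$ and $q'=q$.

*Proof.* For (i), let $z_h=y_h+q+\alpha(F_h-F_b)$ for $b\le h\le k$. Then $z_h-z_{h-1}=\alpha F_h$. By (11) and (12), $\|z_h-y_h\|\le\|q\|+Cw$. If $z_h\notin\mathcal A$, convexity and (2) give
$$d(z_h)-d(z_{h-1})\le\alpha\langle\nu(z_h),F_h\rangle\le\alpha\|F(y_h)-F(z_h)\|\le C\alpha(\|q\|+w)^\beta.$$
The resulting bound is trivial if $z_h\in\mathcal A$. Summing over $h$ proves (i).

For (ii), cut $[b,k]$ into pieces of between $k_*$ and $2k_*$ steps, and apply (i) to each. Removing the correction to $q$ at the end of a piece changes $d$ by at most $Cw$. By (11), $w\le C\alpha k_*w^\beta$, so this cost is absorbed in the bound for that piece. $\diamondsuit$

For the full blocks of $\ell$ steps, indexed by $0\le i<\lfloor K/\ell\rfloor$, define
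$$u_i=y_{(i+1)\ell}-y_{i\ell},\qquad\zeta_i=\nu_{i\ell},\qquad E_i=L^{1+\mu}+\sum_{k=i\ell}^{(i+1)\ell-1}\big(|d_{k+1}-d_k|+B_k\big).$$
By (5), the increases of $d_k$ total at most $\mathcal B$. Hence
$$\sum_iE_i\le L^\mu+2\rho+3\mathcal B. \tag{13}$$

The next claim says that, measured along the current normal, the past displacements $u_i$ are almost nonincreasing.

**Claim IV.6 (Monotonicity of the past).** For small $\alpha$ and block indices $i\le j<t$, with $E=E_i+\dots+E_t$,
$$\langle\zeta_t,u_i-u_j\rangle\ge-CE-\frac C\ell\,\langle\zeta_t,u_i-u_t\rangle_+. \tag{14}$$

*Proof.* We may assume $i<j$. Let $k=t\ell$, let $I$ be the integer interval $[i\ell,(j+1)\ell]$, and put $f(p)=\langle\nu_k,y_p\rangle$. Let $r(p)$ be the distance from $p\in I$ to the nearer endpoint of $I$, and put $\phi(p)=(1+r(p)/\ell)^\mu$.

Fix an interior point $p$ of $I$. Take $b=p$ if $k-p\ge k_*$, and $b=p-1$ otherwise. With $r=r(b)$, put
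$$q=\tfrac12(y_{b-r}+y_{b+r})-y_b.$$
Then $\|q\|\le M$, and (12) gives $\|q\|\le C(\alpha r)^{1+\beta}$. Thus
$$\alpha(k-b)(\|q\|+w)^\beta\le CE\phi(p).$$
Convexity gives both $d(y_b+q)\le d_k+E$ and $\langle\nu_k,q'\rangle\le d(y_k+q')-d_k$. Apply Claim IV.5, using (ii) when $b=p$ and (i) when $b=p-1$. We obtain $\langle\nu_k,q'\rangle\le CE\phi(p)$.

When $b=p-1$, we have $q'=\frac12(y_{b-r}+y_{b+r})-y_p+\alpha F_k$, and
$$-\alpha\langle\nu_k,F_k\rangle=D_k-(d_{k+1}-d_k)\le E_t.$$
So in both cases,
$$f(b-r)+f(b+r)\le2f(p)+CE\phi(p). \tag{15}$$

Let $\bar f$ be the affine function that agrees with $f$ at the endpoints of $I$, and let $\lambda$ be its slope. Put $h=\bar f-f$ and $Q=\max_Ih/\phi\ge0$.

One of the points $b\pm r$ is an endpoint of $I$. The other, $p'$, has $r(p')\le2r(p)+2$, so $\phi(p')\le2^\mu\phi(p)$ once $\ell\ge2$. Therefore (15) implies
$$2h(p)\le h(p')+2\lambda_++CE\phi(p)\le\big(2^\mu Q+2\lambda_++CE\big)\phi(p).$$
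If $Q>0$, choose $p$ to attain the maximum. Since $\mu<1$, we conclude that $Q\le C(E+\lambda_+)$.

At the points $(i+1)\ell$ and $j\ell$ we have $\phi\le2$. Evaluating $h$ there gives
$$\langle\zeta_t,u_i\rangle\ge\ell\lambda-2Q,\qquad\langle\zeta_t,u_j\rangle\le\ell\lambda+2Q.$$
Hence $\langle\zeta_t,u_i-u_j\rangle\ge-C(E+\lambda_+)$. For large $\ell$, the first inequality also gives $\ell\lambda_+\le2\langle\zeta_t,u_i\rangle_++CE$. Finally, convexity gives $\langle\zeta_t,u_t\rangle\le d_{k+\ell}-d_k\le E$. These three estimates yield (14). $\diamondsuit$

In a space of fixed dimension, this kind of monotonicity limits oscillation.

**Claim IV.7 (Counting).** Let $\varepsilon\in(0,1)$, and let $Z$ be sufficiently large in terms of $n$ and $\varepsilon$. Let $x_t,\zeta_t\in\mathbb R^n$ and $\omega_t\ge0$ be indexed by at most $Z$ consecutive integers, with
$$\|\zeta_t\|\le1,\qquad\|x_t-x_i\|\le1,\qquad\sum_t\omega_t\le1.$$
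Put $G(i,t)=\langle\zeta_t,x_t-x_i\rangle$, and suppose that
$$\langle\zeta_t,x_j-x_i\rangle\ge-(\omega_i+\dots+\omega_t)-Z^{-\varepsilon}G(i,t)_+,\qquad i\le j<t. \tag{16}$$
Then $\sum_tG(t-1,t)\le Z^{2\varepsilon}$.

*Proof.* Call $G(i,t)$ the *value* of the interval $[i,t]$. For $\delta>0$, let $N(\delta)$ be the largest number of intervals with disjoint interiors and values at least $\delta$. Then $N(\delta)=0$ for $\delta>1$. For $\delta\in[1/Z,1]$, put
$$\Lambda=n\log_2(4nZ),\qquad m=\lfloor Z^\varepsilon\rfloor,\qquad\delta'=\frac{m\delta}{64\Lambda}.$$

Divide $N(\delta)$ such intervals into consecutive groups of $m$, discarding fewer than $m$ of them. The *span* of a group is the smallest interval containing it. Call a group *light* if the weights $\omega_t$ in its span total at most $\delta/(64\Lambda)$. Each index belongs to at most two spans, so at most $128\Lambda/\delta$ groups are not light.

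We show that the span of a light group contains an interval of value at least $\delta'$. Suppose it does not. By (16), for $i\le j<t$ in the span,
$$\langle\zeta_t,x_j-x_i\rangle\ge-\frac{\delta}{32\Lambda}. \tag{17}$$
List the group in increasing order as $[i_1,t_1],\dots,[i_m,t_m]$. Put $a_k=\zeta_{t_k}$ and $e_k=x_{t_k}-x_{i_k}$, so that $\langle a_k,e_k\rangle\ge\delta$.

Start with an orthogonal basis of vectors of length $\delta/(4n)$, and process $k=m,m-1,\dots,1$. If $a_k$ has a coefficient of modulus greater than $2$ in the current basis, exchange it for the corresponding basis vector. Each exchange at least doubles the modulus of the determinant, which never exceeds $1$. So the set $S$ of indices at which an exchange occurs has at most $\Lambda$ elements.

After $k$ is processed, all coefficients of $a_k$ have modulus at most $2$. The initial basis vectors contribute at most $\delta/2$ to $\langle a_k,e_k\rangle$. Hence
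$$\sum_{h\in S,\ h\ge k}|\langle a_h,e_k\rangle|\ge\frac\delta4.$$
Summing over $k$, we find an $h\in S$ with
$$\sum_{k\le h}|\langle a_h,e_k\rangle|\ge\frac{m\delta}{4\Lambda}.$$
Apply (17), with $t=t_h$, to the intervals preceding $[i_h,t_h]$ and to the gaps following each of them. Since $\langle a_h,e_h\rangle>0$, we obtain
$$G(i_1,t_h)\ge\frac{m\delta}{4\Lambda}-\frac{3m\delta}{32\Lambda}>\delta',$$
a contradiction.

There are thus at most $N(\delta')$ light groups. It follows that $N(\delta)\le m\big(1+128\Lambda/\delta+N(\delta')\big)$, and so
$$\delta N(\delta)\le129\,m\Lambda+64\Lambda\,\delta'N(\delta').$$
For large $Z$ we have $\delta'/\delta\ge Z^{\varepsilon/2}$, so this recursion ends after at most $2/\varepsilon+1$ steps. Therefore $\delta N(\delta)\le Z^\varepsilon(\log Z)^C$.

The terms $G(t-1,t)$ below $1/Z$ total at most $1$. The others fall into $O(\log Z)$ ranges $[\delta,2\delta)$, each contributing at most $2\delta N(\delta)$. This proves the claim. $\diamondsuit$

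We now complete the proof of (a). Fix $0<\varepsilon<1/20$, and put $\Omega=C_1(L^\mu+\rho+\mathcal B)$ with $C_1$ large. Apply Claim IV.7 with
$$Z=1/\alpha,\qquad x_i=-u_i/\Omega,\qquad\omega_i=CE_i/\Omega,$$
where $C$ is the constant in (14). Its hypotheses follow, for small $\alpha$, from (13), (14), $\|u_i\|\le ML\le ML^\mu$, and $C/\ell\le\alpha^\varepsilon$. We obtain
$$\sum_{t\ge1}\langle\zeta_t,u_{t-1}-u_t\rangle\le\alpha^{-2\varepsilon}\Omega. \tag{18}$$

By (12), every step in block $i$ equals $u_i/\ell+O(\alpha L^\beta)$. Likewise, every step in the final incomplete block is within $O(\alpha L^\beta)$ of that block's first step. Insert these expressions in $B_k$, telescope within blocks, and sum by parts. This gives
$$\mathcal B\le\frac1\ell\sum_{t\ge1}\langle\zeta_t,u_{t-1}-u_t\rangle+C\alpha+C\alpha L^\beta\sum_k\|\nu_{k+1}-\nu_k\|.$$
By (5), Young's inequality and $K\alpha\le1$, the last term is at most $\mathcal B/2+C\alpha L^{2\beta}/\rho$. Using (11) and (18), we arrive at
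$$\mathcal B\le C\alpha^{\gamma-2\varepsilon}+C\alpha^{2\gamma}/\rho+C\alpha^{1/6-2\varepsilon}(\rho+\mathcal B).$$
Thus $\sum_kD_k\le\mathcal B=o(\rho)$, uniformly for $\rho\in[\alpha^{\gamma-3\varepsilon},1/3]$. Claim IV.1 gives $R_\sigma(\alpha)\le2\alpha^{\gamma-3\varepsilon}$ for small $\alpha$. Since $\varepsilon$ can be arbitrarily small, (a) follows.

### D. The Plane

The lower bounds in (c) were proved in §III. For the upper bound we may assume $\beta\le1/2$. We show that every $\rho$-segment with $\rho\ge4M\alpha$ satisfies
$$\sum_kD_k\le C\alpha\rho^{2\beta-1}. \tag{19}$$
Claim IV.1, with $\rho_0$ a large multiple of $\alpha^{1/(2-2\beta)}$, then gives (c).

Put $b_k=\langle\nu_k^\perp,F_k\rangle$. The point $y_{k+1}-\alpha b_k\nu_k^\perp$ lies on the same normal ray as $y_k$, at distance $d_{k+1}-D_k>0$ from $\mathcal A$. By (4) and convexity,
$$\|\nu_{k+1}-\nu_k\|\le\frac{2\alpha|b_k|}\rho,\qquad0\le D_k\le\alpha b_k\langle\nu_{k+1},\nu_k^\perp\rangle\le\alpha|b_k|\,\|\nu_{k+1}-\nu_k\|. \tag{20}$$
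Call a step *slow* if $|b_k|\le4C_2\rho^\beta$, where $C_2$ is a large constant, and *fast* otherwise. By (20), slow steps contribute at most $C\alpha\rho^{2\beta-1}$ to (19).

If $\mathcal A$ is a point, then (2) and continuity force $F$ to vanish there, so all steps are slow. Suppose that $\operatorname{diam}\mathcal A>0$. The polygon through the iterates avoids $\mathcal A$. Choose a continuous polar angle for $\nu$ along it, with values $\varphi_k$ at the iterates. By (4), $|\varphi_{k+1}-\varphi_k|<\pi/2$. By (20), a nonzero increment has the sign of $b_k$.

Let $e$ be a unit vector, different from every $\nu_k$, for which $\langle e,\cdot\rangle$ has a unique maximizer $a$ on $\mathcal A$. This excludes only countably many vectors. Say that step $k$ *crosses* $e$ if some polar angle of $e$ lies between $\varphi_k$ and $\varphi_{k+1}$. The corresponding edge then contains a point with normal $e$, so $\|y_k-a\|\le5\rho$. By Hölder continuity and (20),
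$$|b_k-\langle e^\perp,F(a)\rangle|\le C_2\rho^\beta+|b_k|/2.$$

If a fast step crosses $e$, this implies $|\langle e^\perp,F(a)\rangle|>C_2\rho^\beta$. The same inequality then shows that all steps crossing $e$ do so in the same direction. Between successive crossings, the normal makes a full turn and the polygon has length at least $\operatorname{diam}\mathcal A$. Its total length is at most $M$, so there are at most $1+M/\operatorname{diam}\mathcal A$ crossings.

Integrating over $e$ gives $\sum_{k\text{ fast}}|\varphi_{k+1}-\varphi_k|\le C$. By (20), fast steps contribute at most $C\alpha\le C\alpha\rho^{2\beta-1}$. This proves (19) and the theorem. $\square$

## V. Conclusions

For compact, convex target sets and Hölder search directions satisfying (2), we found the worst-case order of the practical stability radius in every dimension $n\ge2$. The square-root estimate behind [1] can be improved for each $\beta>0$. The exponent reaches its maximum value $1$ at $\beta=1/2$ in the plane, and at $\beta=(\sqrt5-1)/2$ in all higher dimensions.

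We have not determined whether the loss $\alpha^{-\varepsilon}$ in Theorem II.1(a) can be removed for $\beta<1$. The exponent under constraints that are active on $\mathcal A$ also remains open.
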